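# Satisficing among Strangers: One Steady State, Many Conventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a society of satisficers sustain a convention that it owes to history? This paper studies a continuum of agents who share a fixed aspiration level and are randomly matched to play a finite two-player game in which every outcome can disappoint. (1) If search connects all actions, every such game has exactly one steady state, however many strict equilibria it has. (2) In symmetric games the population converges to this state if there are at most three actions. Under blind search it also converges in games of common interest, and whenever the aggregate rate of dissatisfaction settles down. (3) Nevertheless, for every $K$ there is an open set of large symmetric games in which blind search sustains $K$ different conventions. In each, almost everyone uses one action at all times, even under small persistent shocks. In all of them but at most one, aggregate dissatisfaction must fluctuate forever.

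**KEYWORDS:** satisficing, random matching, conventions, path dependence

## I. Introduction

Simon's (1955) satisficer keeps an action until it disappoints her. This looks like a recipe for convention. If nearly everyone drives on the left then doing so rarely disappoints, and the same is true of driving on the right. One therefore expects a population of satisficers to have several steady states, with history choosing among them.

Bendor, Kumar and Siegel (2009; henceforth BKS) lend support to this expectation. Their Proposition 8 shows that two satisficers who adjust asynchronously in a symmetric 2x2 game visit any pure Nash outcome more often than any non-Nash outcome. But their players are permanent partners, and conventions usually govern dealings among strangers.

This paper places the BKS satisficer in a large, randomly matched population and asks whether initial conditions can have a lasting effect. The answer has two parts. First, there is only one steady state, in every two-player game. Second, history can matter enormously all the same. There are games in which any one of a thousand actions, once suitably established, is used by 99 percent of the population forever. The population's memory is stored in the amplitude of an oscillation among the remaining one percent.

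Earlier models of aspirations under random matching include Binmore and Samuelson (1997), where dissatisfied agents imitate, and Posch (2001), where aspirations are set by other agents' payoffs. Both concern 2x2 games. Closer in its mechanics is Carpenter and Matthews's (2005) model of the ultimatum game, where dissatisfied agents must abandon their action. The present results cover arbitrary finite action sets, and the main phenomenon cannot occur in a single population with fewer than four actions.

On the general question, Heller and Mohlin (2018) show that initial behavior can have a lasting effect under *some* learning rule when agents respond to more than one action on average. Best responses to samples, for instance, can produce several stable steady states (see Arigapudi, Heller and Schreiber 2025). A satisficer responds to two actions, her own and her opponent's, so counting observations does not settle her case. In mathematical chemistry, Erban and Kang (2022) construct quadratic systems with arbitrarily many stable cycles by designing the reactions. Here the behavioral rule is fixed and only the game can be chosen. To my knowledge, neither the general uniqueness result nor the coexistence of conventions in spite of it has been established for satisficing. Borrowed techniques are credited where they are used.

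Section II gives the assumptions. Section III proves uniqueness (Proposition 1), and Section IV identifies settings in which history is forgotten (Proposition 2). Section V presents the main result (Proposition 3). Section VI concludes. Proofs are in the appendix.

## II. General Assumptions

Unless otherwise stated, the following hold throughout.

- *Strangers:* A unit mass of agents plays a symmetric two-player game with $m\ge2$ actions. Each agent meets randomly drawn opponents at rate one. The **state** $x$ is the vector of population shares of the actions.
- *Fallible Outcomes:* The agents share a fixed aspiration level. The payoff to action $k$ against action $l$ falls short of it with probability $f_{kl}\in(0,1)$.
- *Connected Search:* A satisfied agent keeps her action. A dissatisfied one searches with probability $\theta>0$, and then moves from $k$ to $l$ with probability $q_{kl}$. The stochastic matrix $Q=(q_{kl})$ is irreducible.

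The last assumption combines (A1) and (A2) of BKS. The second holds when payoffs have full support on the line. Any matrix $F=(f_{kl})$ with entries in $(0,1)$ arises from normal payoffs with unit variance and suitable means, so I identify a game with its failure matrix. In that realization, better responses are exactly those that fail less often.

Let $f_k(x)=\sum_l f_{kl}x_l$ be the failure rate of action $k$, and let $S(x)=\sum_kx_kf_k(x)$ be **aggregate dissatisfaction**. The mean dynamic (Sandholm 2010) is

$$\dot x_k=\theta\Big(\sum_l q_{lk}x_lf_l(x)-x_kf_k(x)\Big).\tag{1}$$

Let $\nu$ be the invariant distribution of $Q$. It is uniform when search is unbiased in the sense of BKS. Search is **blind** if $q_{kl}=1/(m-1)$ for $l\ne k$. After a change in the unit of time, blind search gives

$$\dot x_k=\frac{S(x)}m-x_kf_k(x).\tag{2}$$

A convention should be nearly universal, permanent and robust. Call an absolutely continuous path of states a **$\sigma$-path** if its velocity is within $\sigma$ of the prescribed one at almost all times. This allows for persistent experimentation and for small variations in payoffs.

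**Definition 1:** Let $0<\eta<\frac12$. Action $j$ is an **$\eta$-convention** if there are $\sigma>0$ and a nonempty open set of states such that every $\sigma$-path starting in that set has $x_j(t)\ge1-\eta$ for all $t\ge0$.

## III. Steady States

**Proposition 1:**

- **(i)** There is exactly one steady state $x^*$. It is characterized by $x^*_k\propto\nu_k/f_k(x^*)$.
- **(ii)** If some entries in row $k$ of $F$ increase and nothing else changes, then $x_k^*$ falls, both absolutely and relative to every other action's share.
- **(iii)** The steady state is also unique in every asymmetric two-player game played between two populations, each with its own positive failure matrix, search probability and irreducible search rule.

Parts (i) and (ii) show that two sensible properties of the lone satisficer (BKS, Proposition 3) survive strategic feedback. Under unbiased search, use is inversely proportional to failure. And an action that gets worse is used less.

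The reason for uniqueness is that shares respond to failure rates with elasticity one, while failure rates are averages and so respond less than proportionally to relative shares. This is the contraction principle of Birkhoff (1957), as applied to matrix scaling by Franklin and Lorenz (1989). Indeed, if $F=F^\top$ and $\nu$ is uniform, the matrix $(x_k^*f_{kl}x_l^*)$ has equal row and column sums. The population then solves Sinkhorn's (1964) scaling problem.

To see how much rematching matters, consider a two-action game in which coordination fails with probability 0.01 and miscoordination with probability 0.99. By the formulas of BKS, permanent partners coordinate 99 percent of the time. Strangers converge to an even split and coordinate half the time. Miscoordination dislodges members of the majority and of the minority in equal numbers, so it gives the majority no advantage.

It is essential that agents meet in pairs. Suppose they meet in threes, and an agent fails with probability 0.9 if she differs from both others and 0.1 otherwise. Then $\dot x_1$ is proportional to $(1-2x_1)\big(0.1-0.8x_1(1-x_1)\big)$, which has three zeros.

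## IV. When History Is Forgotten

**Proposition 2:** A solution of (1) converges to $x^*$ in each of the following cases.

- **(i)** $m\le3$.
- **(ii)** Search is blind and the players have common interests, i.e., $F=F^\top$.
- **(iii)** Search is blind and $S(x(t))$ converges. This holds for every solution if the game is constant-sum in failures, i.e., if $f_{kl}+f_{lk}$ is the same for all $k,l$.

When every solution converges there can be at most one $\eta$-convention. Hence blindly searching satisficers cannot sustain two conventions in any game of common interest. Nor do satisficers cycle in any version of Rock-Paper-Scissors.

Part (iii) applies to all symmetric games, and it says where any path dependence must be found. Under blind search every action receives the same inflow, $S/m$. If this one number settles down, so does everything else.

## V. Conventions in Motion

The preceding results suggest that satisficing strangers always forget their past. This is false, in a strong sense.

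**Proposition 3:** Suppose search is blind. For every $K\ge2$ and $\eta\in(0,\frac12)$ there is a number $m>K$ for which the following hold.

- **(i)** In a nonempty open set of $m$-action symmetric games, each of the actions $1,\dots,K$ is an $\eta$-convention.
- **(ii)** Let $G$ be any $K\times K$ failure matrix. The open set contains a game whose restriction to actions $1,\dots,K$ is a positive multiple of $G$, and in which every other action fails more often against each of these $K$ actions than any of the $K$ does.
- **(iii)** In each game of the set, for all but at most one $j\le K$, aggregate dissatisfaction fails to converge along every solution that keeps $x_j\ge1-\eta$.

By part (ii), all $K$ conventions can be strict Nash equilibria. If $G$ is a pure coordination game then, played alone, it has at most one convention. Adding inferior responses, which almost nobody uses, can turn every one of its pure equilibria into a convention. But $G$ can equally be chosen so that none of the $K$ conventions is a best response to itself. The conformity of the majority is not what sustains them.

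The construction has three ingredients.

The first is a large number of identical *default* actions, which together hold a small share of the population. They generate almost all the dissatisfaction, and they fail mainly against one rare action. The prevalence of that action therefore controls the common inflow into every action.

The second is a group of $K+6$ rare *auxiliary* actions, including the one just mentioned. They make the inflow alternate between short bursts and long lulls. Some of them amplify this oscillation, with a force that grows like the square root of its energy. Others damp it, with a force that grows like a staircase. The two forces cross repeatedly, so there are $K$ separate ranges of amplitude from which the oscillation cannot escape.

The third is the set of $K$ *main* actions. They rarely fail, so they collect nearly the whole population. Their failure rates depend on how much of the time is taken up by bursts. In the $j$th range of amplitudes, action $j$ fails far less often than its rivals.

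Continuous time is not essential. If all agents are matched once per period, the dynamic is an Euler scheme for (1). When $\theta$ is small, its linear interpolation is a $\sigma$-path of (2) after rescaling time, so the conventions persist.

## VI. Conclusion

Among strangers who meet in pairs and share an aspiration level, satisficing yields a unique steady state with sensible comparative statics. In several familiar classes of games that state describes the long run. In general it does not. A population can remain forever near any of $K$ different vertices of the simplex, although at most one of them has a steady state nearby.

**Some Methodological Issues**

It is common to infer multiple steady states when similar societies persist in different customs, and to infer that history is irrelevant when a model has only one. Proposition 3 shows that both inferences can fail under one of the simplest behavioral rules. The failure may also be hard to detect, since no share ever moves by more than $\eta$ within a convention. By Proposition 2(iii), the evidence to look for is fluctuation in the *rate of switching*.

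Proposition 3 is an existence result. Its games are robust to perturbation, but they are very large and their failure probabilities span many orders of magnitude. I have not determined the smallest number of actions that permits two conventions; by Proposition 2 it is at least four. Heterogeneous and endogenous aspirations are also left open.

## Appendix

**Proof of Proposition 1**

**(i)** A state is steady if and only if the vector $(x_kf_k(x))_k$ is invariant for $Q$, that is, proportional to $\nu$. The map that sends $x$ to the normalization of $(\nu_k/f_k(x))_k$ is continuous on the simplex, so Brouwer's theorem gives a steady state. Every steady state is strictly positive.

Let $x$ and $\hat x$ be steady states, and put $\rho_k=\hat x_k/x_k$. Then

$$A_k:=\frac{f_k(\hat x)}{f_k(x)}=\sum_l\frac{f_{kl}x_l}{f_k(x)}\,\rho_l$$

is an average of the $\rho_l$ with strictly positive weights. Since $\rho_kA_k$ does not depend on $k$, we have $\max\rho/\min\rho=\max A/\min A$. The right side is strictly smaller than the left unless $\rho$ is constant. Hence $\hat x=x$.

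**(ii)** Let $x$ and $\hat x$ be the old and new steady states, and define $\rho$ and $A$ using the old matrix. For some $\lambda$ we have $\rho_lA_l=\lambda$ for $l\neq k$, and $\rho_kA_k<\lambda$. So $\rho$ is not constant, and $\min\rho<A_l<\max\rho$ for all $l$. Evaluating at an index that maximizes $\rho$ gives $\lambda>\max\rho\cdot\min\rho$. Hence $\rho_l=\lambda/A_l>\min\rho$ for all $l\ne k$. Thus $k$ is the unique minimizer of $\rho$, and in particular $\rho_k<1$.

**(iii)** Existence follows as in (i). Given two steady states, let $\rho^1$ and $\rho^2$ be the vectors of share ratios in the two populations. The argument in (i) gives $\max\rho^1/\min\rho^1\le\max\rho^2/\min\rho^2$, strictly unless $\rho^2$ is constant. The same holds with the populations exchanged. So both vectors are constant. QED.

**Proof of Proposition 2**

Let $\underline f=\min f_{kl}$. Componentwise, $\dot x\ge\theta(\underline fQ^\top x-x)$, so $x(t+1)\ge e^{-\theta}\exp(\theta\underline fQ^\top)x(t)$. By irreducibility, solutions lie in a compact subset of the interior of the simplex for $t\ge1$.

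**(i)** For $m=2$ the system is one-dimensional, so solutions converge to a steady state. For $m=3$ I use Dulac's method, which is familiar for planar bimolecular systems (see Boros and Hofbauer 2022). Let $V$ be the right side of (1). On the positive orthant,

$$\frac{\partial V_k}{\partial x_k}-\frac{V_k}{x_k}=\theta\sum_{l\ne k}q_{lk}x_l\Big(f_{lk}-\frac{f_l(x)}{x_k}\Big)-\theta(1-q_{kk})f_{kk}x_k<0,$$

because $f_l(x)\ge f_{lk}x_k$ and $q_{kk}<1$. So $V/(x_1x_2x_3)$ has negative divergence. Since $\sum_kV_k$ vanishes identically, this is also its divergence within the simplex. The flow therefore strictly shrinks the measure with density $1/(x_1x_2x_3)$.

A periodic or homoclinic orbit would enclose an invariant region of finite positive measure, so there is none. The Poincaré-Bendixson theorem and Proposition 1 now give convergence.

**(ii)** Let $\Phi=\frac12\log S-\frac1m\sum_k\log x_k$. If $F=F^\top$ then, by (2),

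$$\dot\Phi=\sum_k\Big(\frac{f_k}S-\frac1{mx_k}\Big)\dot x_k=-\sum_k\frac{\dot x_k^2}{Sx_k}.$$

This is negative except at $x^*$, so solutions converge to $x^*$.

**(iii)** Suppose $S/m\to c$; necessarily $c>0$. Write $f_k(x)=\underline f+(Dx)_k$ with $D\ge0$. Let $\overline x$ and $\underline x$ be the vectors of upper and lower limits of $x(t)$. Scalar comparison in (2) gives

$$\overline x_k\le\frac c{\underline f+(D\underline x)_k},\qquad \underline x_k\ge\frac c{\underline f+(D\overline x)_k}>0.$$

Let $\lambda=\max_k\overline x_k/\underline x_k$. Then

$$\lambda\le\max_k\frac{\underline f+\lambda(D\underline x)_k}{\underline f+(D\underline x)_k},$$

which is impossible if $\lambda>1$. So $x(t)$ converges, and its limit must be $x^*$. In a constant-sum game $S=\frac12x^\top(F+F^\top)x$ is constant. QED.

**Proof of Proposition 3**

Steps 1 and 2 build an oscillator with $K$ trapping regions. Steps 3 and 4 embed it in (2) with a nonnegative matrix, and Step 5 makes the matrix positive. Primes denote derivatives with respect to a time variable $\tau$. Put $\eta_0=\eta/4$. The parameters are chosen in the order $N,L,\varepsilon,\beta,\delta,\mu,r_0,M,\sigma$.

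*Step 1: An oscillator.* Consider, for $a,g,z>0$, the system

$$(\log a)'=-p,\qquad p'=a-1,\qquad g'=a-g,\qquad z'=a-\frac{az}g.\tag{3}$$

The first two equations describe motion in Toda's (1967) potential. They conserve

$$H=\tfrac12p^2+a-1-\log a,$$

and for $P>0$ the level set $H=P^2/2$ is a periodic orbit, with period $T$ say. Along it the last two equations, solved in turn, are linear and stable. They thus have a unique periodic solution, which is positive. Let $\langle\cdot\rangle$ denote the mean over a period of this solution. From $p'=a-1$ we get $\langle a\rangle=1$.

**Lemma 1:** For $\kappa>0$ put $D_\kappa=\langle(a-1)a/(a+\kappa)\rangle$. For all sufficiently large $P$:

- **(a)** $1/(1+P^2)\le\langle a/(1+a)\rangle\le5P^{-2}\log P$.
- **(b)** $0\le D_\kappa\le\min(1,P^2/\kappa)$ for all $\kappa$, and $D_\kappa\ge1/16$ if $\kappa=P^2$.
- **(c)** $P/3\le\langle(1-a)z\rangle\le3P$.

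*Proof.* Let $u=\log a$ and $U(u)=e^u-1-u$. On the orbit $|p|\le P$ and $u\ge-1-P^2/2$. For large $P$ we also have $a\le P^2$. A period consists of a *burst* ($a>1$), in which $p$ rises from $-P$ to $P$, and a *lull* ($a<1$), in which it falls back.

Let $u_e$ be the extreme value of $u$ in one of these phases. Convexity gives $U(u)\le(u/u_e)P^2/2$ in that phase, so its length is

$$2\left|\int_0^{u_e}\frac{du}{\sqrt{P^2-2U(u)}}\right|\le\frac{4|u_e|}P.$$

Hence a burst lasts $\tau_b\le8P^{-1}\log P$, and a lull lasts at most $2P+4/P$. The integral of $|a-1|$ over either phase is $2P$. It follows that a lull lasts at least $2P$, and that

$$T=2P+o(1),\qquad\int_{\rm lull}a\le\frac4P,\qquad\int_{\rm burst}a\ge2P.\tag{4}$$

(a) The lower bound follows from $a\le P^2$ and $\langle a\rangle=1$. For the upper bound, the mean is at most $(\tau_b+4/P)/(2P)$.

(b) Since $\langle a-1\rangle=0$,

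$$D_\kappa=\Big\langle\frac{\kappa(a-1)^2}{(a+\kappa)(1+\kappa)}\Big\rangle\ge0.$$

Also $D_\kappa\le\langle a^2/(a+\kappa)\rangle\le\min(1,P^2/\kappa)$. Integrating by parts, and using $a\ge p'$,

$$\langle(a-1)^2\rangle=\langle(a-1)p'\rangle=\langle ap^2\rangle\ge\frac1T\int_{\rm burst}p^2p'=\frac{2P^3}{3T}\ge\frac{P^2}4.$$

If $\kappa=P^2$ then $(a+\kappa)(1+\kappa)\le4\kappa^2$, so $D_\kappa\ge1/16$.

(c) We have $g(\tau)=\int_0^\infty e^{-s}a(\tau-s)\,ds$. Since $\langle a\rangle=1$ and $|u'|\le P$,

$$\frac a{1+P}\le g\le\frac T{1-e^{-T}}=2P+o(1).\tag{5}$$

At a maximum of $z$ we have $z=g$. So $z\le2P+o(1)$, which gives the upper bound in (c).

For the lower bound put $W=zg-g^2/2$. Then $W'=g^2/2-W$. By periodicity $0<W=O(P^2)$, and

$$z=g/2+W/g.$$

Let a lull begin at $\tau=0$. By (4), $g(0)\ge2Pe^{-\tau_b}$, so $z(0)\ge(1-o(1))P$. For $0\le\tau\le2P-4$, the bound $p\ge P-\tau$ gives $a\le e^{-P\tau+\tau^2/2}\le e^{-2\tau}$. Also $g\ge g(0)e^{-\tau}$. So the integral of $a/g$ over this interval is at most $1/g(0)$. Since $z'\ge-(a/g)z$, we have $z\ge(1-o(1))P$ throughout the interval. Thus

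$$\int_0^Tz\ge(2-o(1))P^2.\tag{6}$$

It remains to bound $\int_0^T az$. The lull contributes $O(1)$, by (4). During the lull $g\le g(0)e^{-\tau}+4/P$, so at its end

$$W\le e^{-2P}\big(W(0)+g(0)^2\big)+16/P^2=o(1).$$

During the burst, therefore, $W\le o(1)+\tau_b\max g^2/2=O(P\log P)$. Using (5) and $a=g'+g$,

$$\int_{\rm burst}\frac{aW}g\le(1+P)\,\tau_b\,O(P\log P)=o(P^2),$$

$$\int_{\rm burst}\frac{ag}2\le\Big(\frac14+\frac{\tau_b}2\Big)\max g^2\le(1+o(1))P^2.$$

Together with (6), these give $\langle(1-a)z\rangle\ge(\frac12-o(1))P$. QED.

*Step 2: Trapping regions.* Let $N>2K/\eta_0$ be large. Put $\Lambda=N^{4K}$ and $\kappa_0=1$. For $1\le i\le K$ put $\kappa_i=N^{8i+2}$ and $w_i=N^{4i+2}$. Define

$$\Psi=\Lambda\Big(z+\sum_{i=1}^Kw_i\frac a{a+\kappa_i}\Big),$$

and perturb (3) to

$$(\log a)'=-p-\varepsilon\Psi,\quad p'=a-1-\varepsilon p,\quad g'=a-g,\quad z'=a-\frac{az}g.\tag{7}$$

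Given $L>0$, a *window* is an interval $[nL,(n+1)L]$ with $n=0,1,\dots$. The next lemma applies the classical method of averaging (Sanders, Verhulst and Murdock 2007).

**Lemma 2:** If $N$ is large enough, there are $L,\varepsilon>0$, compact sets $B_1,\dots,B_K$ of points $(a,p,g,z)$ with $a,g,z,1+\varepsilon p>0$, and nonempty open sets $O_j\subset B_j$ with the following property. Suppose a path starts in $O_j$ and satisfies each equation of (7) with error at most $\varepsilon^2$ on $[0,\tau_1]$. Then it stays in the interior of $B_j$ on $[0,\tau_1]$. Further, over each window in that interval, the mean of $a/(1+a)$ lies in

$$I_j=\big(2N^{-8j-3},\ \tfrac12N^{-8j+3}\big).$$

*Proof.* Along such a path, on any compact set,

$$H'=\varepsilon\big[(1-a)\Psi-p^2\big]+O(\varepsilon^2).\tag{8}$$

The mean of the bracket over a periodic solution of (3) is

$$\Delta(H)=\Lambda\Big(\langle(1-a)z\rangle-\sum_{i=1}^Kw_iD_{\kappa_i}\Big)-\langle p^2\rangle.$$

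Let $H_j^-$ and $H_j^+$ be the values of $H$ at $P=N^{4j-1}$ and $P=N^{4j+1}$. We apply Lemma 1 at these two levels.

- At $H_j^+$ we have $\kappa_j=P^2$, so $w_jD_{\kappa_j}\ge NP/16>3P$. Hence $\Delta(H_j^+)<0$.
- At $H_j^-$, each term $w_iD_{\kappa_i}$ with $i<j$ is at most $w_i\le P/N$. Each term with $i\ge j$ is at most $w_iP^2/\kappa_i\le P/N$. Hence $\Delta(H_j^-)\ge\Lambda P(\frac13-\frac KN)-P^2>0$, because $\Lambda\ge NP$.

For $0<\gamma\le1$, let $a_-$ and $a_+$ be the extreme values of $a$ on the annulus $H_j^--\gamma\le H\le H_j^++\gamma$. Let $B_j$ be the product of this annulus with the rectangle

$$a_-/2\le g\le2a_+,\qquad a_-/4\le z\le4a_+.$$

On each side of the rectangle the velocity in (7) points strictly inward. This remains so with small errors.

Under (3), starting anywhere in $B_j$, the gap between $g$ and its periodic solution decays like $e^{-\tau}$. The corresponding gap for $z$ obeys a linear equation with decay rate at least $a_-/(2a_+)$ and exponentially decaying forcing. The periods are bounded. So the means of $(1-a)\Psi-p^2$ and $a/(1+a)$ over $[0,L]$ converge to their periodic means as $L\to\infty$, uniformly on $B_j$. In particular $\Delta$ is continuous.

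Fix $\gamma$ so that $\Delta>0$ on $[H_j^--\gamma,H_j^-]$ and $\Delta<0$ on $[H_j^+,H_j^++\gamma]$. On $B_j$ we have $N^{4j-1}/2\le P\le2N^{4j+1}$, so Lemma 1(a) gives $\langle a/(1+a)\rangle\in I_j$ when $N$ is large. Fix $L$ so that all these strict inequalities hold for means over $[0,L]$ along (3), for every $j$. By compactness they hold with a uniform margin.

Let $O_j$ be the part of the interior of $B_j$ where $H_j^-<H<H_j^+$. Suppose that a perturbed path begins a window in the interior of $B_j$, with

$$H\in[H_j^--\gamma/2,\ H_j^++\gamma/2].\tag{9}$$

For small $\varepsilon$, (8) shows that $H$ moves by less than $\gamma/4$ during the window. So the path stays in the interior of $B_j$. By Gronwall's inequality it stays within $O(\varepsilon)$ of the solution of (3) that begins the window at the same point.

Hence, for small $\varepsilon$, the mean of $a/(1+a)$ over the window lies in $I_j$. Also, by (8), $H$ rises over the window if it began below $H_j^-$, and falls if it began above $H_j^+$. So (9) holds at the start of the next window, and induction completes the proof. QED.

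*Step 3: The game.* There are $K$ main actions $1,\dots,K$, then $M$ default actions, and $K+6$ auxiliary actions labeled $a,b,g,v,z,h_0,\dots,h_K$. So $m=M+2K+6$.

Let $x_0$ be the mean share of the default actions. To each auxiliary action $s$ attach a variable of the same name,

$$s=\frac{x_s}{d_sx_0},$$

and an affine function $\varphi_s$ of these variables, according to the following table.

| $s$ | $d_s$ | $\varphi_s$ |
|---|---|---|
| $a$ | $\varepsilon$ | $b+\varepsilon^2\Lambda\big(z+\sum_{i=1}^Kw_ih_i\big)$ |
| $b$ | $1/\varepsilon$ | $1$ |
| $g$ | $1$ | $1$ |
| $v$ | $\delta$ | $g$ |
| $z$ | $1$ | $v$ |
| $h_i\ \ (0\le i\le K)$ | $\delta$ | $a+\kappa_i$ |

For a main action $l$ put $\psi_l=N^{-4l}+N^{4l}h_0$. Define the failure rates of default, auxiliary and main actions, respectively, by

$$f_0(x)=x_0a,\qquad f_s(x)=\frac{x_0\varphi_s}{d_s},\qquad f_l(x)=\frac{\mu x_0\psi_l}M.$$

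Each is a linear form in $x$ with nonnegative coefficients. They therefore define a nonnegative matrix $F^0$. Its columns $1,\dots,K$ are zero. Equation (2) and Definition 1 make sense for this matrix.

*Step 4: The conventions.* Put

$$p=\frac{b-1}\varepsilon,\qquad\xi_v=v-\frac ag,\qquad\xi_i=h_i-\frac a{a+\kappa_i},\qquad r=1-\sum_{l=1}^Kx_l.$$

Let $\Omega_j$ be the set of states with $x_0>0$ for which $(a,p,g,z)\in B_j$, every $|\xi|\le\beta$, and $r_0\le r\le\eta_0$. Below, $o(1)$ denotes a term that can be made uniformly small on $\Omega_j$ by taking first $M$ large and then $\sigma$ small, with all other parameters fixed.

On $\Omega_j$ the auxiliary variables are bounded independently of $M$. Since $r=x_0(M+\sum_sd_ss)$, we have $Mx_0=r+O(1/M)\ge r_0/2$. Therefore

$$C:=\frac S{mx_0^2}=\frac1m\Big(Ma+\sum_ss\varphi_s+\frac\mu{Mx_0}\sum_{l=1}^K\psi_lx_l\Big)=a+O(1/M).$$

Change time by $d\tau=x_0\,dt$. Equation (2) becomes

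$$x_0'=x_0(C-a),\qquad x_s'=x_0(C-s\varphi_s),\qquad Mx_l'=Mx_0C-\mu\psi_lx_l.$$

It follows that $d_ss'=C-s\varphi_s-d_ss(C-a)$. For fixed $M$, $x_0$ is bounded away from zero on $\Omega_j$. So every $\sigma$-path satisfies, while in $\Omega_j$,

$$d_ss'=a-s\varphi_s+o(1),\tag{10}$$

$$Mx_l'=ra-\mu\psi_lx_l+o(1).\tag{11}$$

The remaining parameters are now chosen, for all $j$ at once, so as to close each exit from $\Omega_j$.

*The oscillator.* If all the $\xi$'s and the $o(1)$ terms vanish, equations (10) for $a,b,g,z$ are exactly (7). Choose $\beta\le N^{-8K-3}$ so small that, on every $B_j$, the bounds $|\xi|\le\beta$ keep $v$ and the $h_i$ positive and cause errors of at most $\varepsilon^2/2$ in (7). Once the $o(1)$ terms are small, Lemma 2 applies.

*The $\xi$'s.* By (10),

$$\delta\xi_v'=-g\xi_v-\delta\Big(\frac ag\Big)'+o(1),\qquad\delta\xi_i'=-(a+\kappa_i)\xi_i-\delta\Big(\frac a{a+\kappa_i}\Big)'+o(1).$$

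The derivatives on the right have bounds independent of $\delta$ whenever (7) holds on $B_j$ with error at most $\varepsilon^2$. Choose $\delta$ so small that at $|\xi|=\beta$ the second term in each equation is at most a third of the first in absolute value. Then each $|\xi|$ is strictly decreasing whenever it is near $\beta$.

*The minority's share.* By (11),

$$Mr'=-Kra+\mu\sum_{l=1}^K\psi_lx_l+o(1).$$

On the sets $\Omega_j$ there are positive bounds $\underline a\le a\le\overline a$ and $\underline\psi\le\psi_l\le\overline\psi$ that do not depend on $\mu$, $r_0$ or $M$. Choose $\mu>0$ with $\mu\overline\psi<K\underline a\eta_0$. Then choose $r_0\in(0,\eta_0)$ with $K\overline ar_0<\mu\underline\psi(1-r_0)$. Now $r$ is strictly decreasing near $\eta_0$ and strictly increasing near $r_0$.

Let $y$ be the total share of the main actions other than $j$. Consider the initial states with

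$$(a,p,g,z)\in O_j,\qquad\text{every }|\xi|<\beta,\qquad r_0<r<\eta_0,\qquad y<\eta_0.$$

They form an open set. It is nonempty because the auxiliary variables, $r$ and $y$ can be chosen independently. Take $M$ large and then $\sigma$ small. A $\sigma$-path from this set cannot reach the boundary of $\Omega_j$, since at a first such time Lemma 2 or one of the inward inequalities would be violated. So it stays in $\Omega_j$ forever, and $\tau\to\infty$ as $t\to\infty$.

It remains to show that action $j$ stays dominant. Let a bar now denote the mean over a window. Lemma 2 and the choice of $\beta$ give

$$N^{-8j-3}\le\bar h_0\le N^{-8j+3}.$$

If $l<j$ then $\bar\psi_l\ge N^{-4j+4}$. If $l>j$ then $\bar\psi_l\ge N^{4j+4}\bar h_0$. In either case

$$\bar\psi_l\ge N\max\big(N^{-4j},\,N^{4j}\bar h_0\big)\ge\frac N2\,\bar\psi_j.\tag{12}$$

Let $J=Ky+(K-1)r$. The common inflow in (11) cancels from its derivative:

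$$MJ'=\mu\Big[(K-1)\psi_jx_j-\sum_{l\ne j}\psi_lx_l\Big]+o(1),$$

where the sum is over main actions. Within a window, $J$ and the main shares change by $O(1/M)$. If $J\ge2K\eta_0$ at the start of a window, then $y\ge\eta_0$ at that time. By (12), $M$ times the change in $J$ over that window is then at most

$$\mu L\bar\psi_j\big(K-1-N\eta_0/2\big)+o(1).$$

This is negative, because $N>2K/\eta_0$ and $\bar\psi_j\ge N^{-4K}$.

Initially $J<2K\eta_0$. So for large $M$ and small $\sigma$ we have $J<3K\eta_0$ at all times, and

$$1-x_j=y+r=\frac{J+r}K<4\eta_0=\eta.$$

Thus every main action is an $\eta$-convention for $F^0$.

*Step 5: Completing the proof.* If $F$ is close enough to $F^0$, the two vector fields (2) differ by less than $\sigma/2$ on the simplex. Every $\sigma/2$-path for $F$ is then a $\sigma$-path for $F^0$, so the main actions are $\eta$-conventions for $F$. Multiplying $F$ by a positive constant only rescales time. Now take all positive multiples of matrices in a small open neighborhood of $F^0$, and keep those with entries in $(0,1)$. This set is nonempty and open, which proves (i).

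For (ii), let $E$ equal $G$ on the block of main actions and equal 2 elsewhere. For small $\zeta>0$, a small multiple of $F^0+\zeta E$ belongs to the set. It has the required form because columns $1,\dots,K$ of $F^0$ vanish.

For (iii), the closed sets $\{x_j\ge1-\eta\}$ are disjoint, so $x^*$ belongs to at most one of them. A solution confined to any of the others does not converge to $x^*$. By Proposition 2(iii), $S$ does not converge along it. QED.

## References

Arigapudi, Srinivas, Yuval Heller, and Amnon Schreiber. 2025. "Heterogeneous Noise and Stable Miscoordination." arXiv:2305.10301.

Bendor, Jonathan, Sunil Kumar, and David Siegel. 2009. "Satisficing: A 'Pretty Good' Heuristic." *The B.E. Journal of Theoretical Economics*, 9(1), Article 9.

Binmore, Ken, and Larry Samuelson. 1997. "Muddling Through: Noisy Equilibrium Selection." *Journal of Economic Theory*, 74, 235-65.

Birkhoff, Garrett. 1957. "Extensions of Jentzsch's Theorem." *Transactions of the American Mathematical Society*, 85, 219-27.

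Boros, Balázs, and Josef Hofbauer. 2022. "Limit Cycles in Mass-Conserving Deficiency-One Mass-Action Systems." arXiv:2202.10406.

Carpenter, Jeffrey, and Peter Hans Matthews. 2005. "No Switchbacks: Rethinking Aspiration-Based Dynamics in the Ultimatum Game." *Theory and Decision*, 58, 351-85.

Erban, Radek, and Hye-Won Kang. 2022. "Chemical Systems with Limit Cycles." arXiv:2211.05755.

Franklin, Joel, and Jens Lorenz. 1989. "On the Scaling of Multidimensional Matrices." *Linear Algebra and Its Applications*, 114/115, 717-35.

Heller, Yuval, and Erik Mohlin. 2018. "Social Learning and the Shadow of the Past." *Journal of Economic Theory*, 177, 426-60.

Posch, Martin. 2001. "Win Stay, Lose Shift or Imitation: Only the Choice of Peers Counts." Working Paper 0109, Department of Economics, University of Vienna.

Sanders, Jan, Ferdinand Verhulst, and James Murdock. 2007. *Averaging Methods in Nonlinear Dynamical Systems*. 2nd ed. New York: Springer.

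Sandholm, William. 2010. *Population Games and Evolutionary Dynamics*. Cambridge: MIT Press.

Simon, Herbert. 1955. "A Behavioral Model of Rational Choice." *Quarterly Journal of Economics*, 69, 99-118.

Sinkhorn, Richard. 1964. "A Relationship between Arbitrary Positive Matrices and Doubly Stochastic Matrices." *Annals of Mathematical Statistics*, 35, 876-79.

Toda, Morikazu. 1967. "Vibration of a Chain with Nonlinear Interaction." *Journal of the Physical Society of Japan*, 22, 431-36.
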